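# Doubly Robust Bounds and Minimax Inference for Causal Effects Using Non-Negative Bridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal inference adjusts for a hidden confounder by solving ill-posed integral equations for two bridge functions. Without further restrictions, the identified effect has no uniformly consistent estimator. We show that non-negativity of the two bridge functions, an assumption introduced to derive bounds, removes this instability. We consider a bounded outcome and two valid proxies, with positive continuous observed densities on compact supports. We define two zero-sum games from the observed law. Their values bound the counterfactual mean if either bridge function is non-negative, identify it if both are, and are stable however weak the proxies may be. For binary outcomes we also give the sharp identified set when at least one bridge is non-negative. Any confidence band for the observed densities yields a valid confidence interval that approaches this set as the band shrinks.

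Our main result concerns continuous proxies whose observed densities are bounded away from zero and have known Hölder smoothness $s$, with proxies and covariates of total dimension $d$. The minimax risk is of exact order
$$\min\{1,\ \Lambda_h\Lambda_q(\log n/n)^{s/(2s+d)}\}.$$
Here $\Lambda_h$ and $\Lambda_q$ bound the ratio of each bridge's mean absolute value to its mean, a ratio that equals one exactly when the bridge is non-negative. The upper bound needs no completeness, source condition, or smoothness of the bridges. The lower bound holds even for a finitely valued confounder with complete proxies.

## 1 Introduction

Observational studies rarely record every common cause of treatment and outcome, but they often record noisy traces of the missing causes. Proximal causal inference uses two such proxies to identify a causal effect (Miao et al., 2018; Cui et al., 2024). The effect is a linear functional of an outcome bridge function or of a treatment bridge function, each of which solves an integral equation of the first kind. Identification follows from one bridge together with a completeness condition, or from the existence of both bridges (Kallus et al., 2021).

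Identification does not ensure that the effect can be learned reliably. Smucler et al. (2025) proved that it has no uniformly consistent estimator, and left open the construction of uniformly valid confidence sets with continuous variables. Graham and Rotnitzky (2026) showed that, under regularity conditions, the effect is a discontinuous functional wherever both equations are ill-posed. Positive results rely on quantitative restrictions. These include norm bounds on a bridge (Deaner, 2018; Graham and Rotnitzky, 2026), restricted function classes (Kallus et al., 2021), source conditions (Bennett et al., 2022), and lower bounds on singular values (Wang et al., 2026). Such restrictions are hard to calibrate when the confounder is unobserved.

Ghassami et al. (2023) took a different route. They dropped completeness, assumed that a *non-negative* bridge function exists, and derived bounds from a single proxy or from two invalid proxies. Liu and Ghassami (2026) used related bounds for policy design. In these arguments, the sign of the bridge allows a minimum or maximum to be taken outside an integral.

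In this paper, we show that the sign also controls the statistical difficulty of proximal inference. In Section 2 we combine two valid proxies into bounds that hold if either bridge is non-negative. They lie within the corresponding single-proxy bounds and collapse to a point if both bridges are non-negative. In Section 3 we show that weak proxies do not amplify the effect of violated exclusion restrictions on these bounds. Section 4 contains the main results. For a bounded outcome and continuous proxies, with densities bounded away from zero and of known smoothness on unit cubes, there are three regimes.

1. **Both bridges non-negative.** The minimax risk, and the optimal worst-case length of a uniformly valid confidence interval, are of order $(\log n/n)^{s/(2s+d)}$.
2. **At least one bridge non-negative.** The same interval remains uniformly valid and converges at each law to bounds that are sharp for binary outcomes with positive continuous densities. No uniform rate is possible, even where the effect is point identified.
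3. **No sign restriction.** At every law with a binary outcome and a smooth positive density, a uniformly valid interval contains the whole range of the outcome with high probability. Assuming completeness and a finite confounder does not help.

Theorem 4 connects the regimes by giving the exact order of the risk for any permitted amount of negativity. To our knowledge, no such result was previously available.

Several of our tools have precedents. Jiang and Huang (2020) found, in off-policy evaluation, two minimax values that enclose the target if either of two compact convex function classes is correct. Our bounds have the same structure, with the full non-negative cones in place of chosen classes. Sign constraints are known to regularize least squares (Slawski and Hein, 2013), and shape constraints lead to linear programming bounds in instrumental variable models (Freyberger and Horowitz, 2015). Optimizing over a confidence region is a classical method for inverse problems (Stark, 1992). Our point estimator adapts the selector of Rosenbaum and Tsybakov (2010). Our lower bound combines sparse mixtures (Ingster and Suslina, 2003) with moment matching (Lepski et al., 1999). Its new ingredient is a family of causal models in which undetectable perturbations change the effect while preserving both bridges and their signs.

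## 2 Partial Identification Using Two Proxies

Let $A\in\{0,1\}$ be the treatment, $Y\in[0,1]$ the outcome, $X$ the observed confounders, $U$ the hidden confounder, and $W,Z$ the proxies. Each of $\mathcal Z,\mathcal W,\mathcal X$ is a finite set or a unit cube, and integrals over it use counting or Lebesgue measure. The variable $U$ takes values in any standard Borel space. We fix $a\in\{0,1\}$ and study
$$\theta=\mathbb E[Y^{(a)}\mid A=1-a].$$
For $a=0$, the effect of the treatment on the treated is $\mathbb E[Y\mid A=1]-\theta$. Average treatment effects follow by applying the results to both arms, since $\mathbb E[Y^{(a)}]=\mathbb E[I(A=a)Y]+p(A=1-a)\theta$.

**Assumption 1.** We have $0<p(A=1)<1$, $p(A=a\mid U,X)>0$, $Y^{(a)}\perp A\mid U,X$, and $Y=Y^{(a)}$ when $A=a$.

**Assumption 2.** We have $W\perp A\mid U,X$. Given $(A=a,U,X)$, we have $Z\perp Y$ and $Z\perp W$.

**Assumption 3.** The following observed functions exist and are continuous and strictly positive:
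$$f(z,w,x)=p(z,w,x\mid A=a),\qquad g(w,x)=p(w,x\mid A=1-a),$$
$$k(z,x)=\mathbb E[Y\mid z,x,A=a]\,p(z,x\mid A=a).$$

Write $\mu(U,X)=\mathbb E[Y\mid A=a,U,X]$. Let $\rho(U,X)$ be the density of the law of $U$ given $(A=1-a,X)$ with respect to its law given $(A=a,X)$. Exact bridge functions are solutions of
$$\mathbb E[h(W,X)\mid A=a,U,X]=\mu(U,X),\qquad \mathbb E[q(Z,X)\mid A=a,U,X]=\rho(U,X).$$
We only need these equations to hold in a limit.

**Definition 1.** Let $1\le\Lambda<\infty$.

- Condition $\mathrm H(\Lambda)$ holds at $x$ if there are integrable functions $h_j(W)$ with $\mathbb E[|h_j|\mid a,x]\le\Lambda\,\mathbb E[h_j\mid a,x]$ and $\mathbb E[h_j\mid a,U,x]\to\mu(U,x)$ in $L^1(P_{U\mid x})$.
- Condition $\mathrm Q(\Lambda)$ holds at $x$ if there are integrable functions $q_j(Z)$ with $\mathbb E[|q_j|\mid a,x]\le\Lambda\,\mathbb E[q_j\mid a,x]$ and $\mathbb E[q_j\mid a,U,x]\to\rho(U,x)$ in $L^1(P_{U\mid a,x})$.

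The case $\Lambda=1$ is non-negativity, so the bridge assumptions of Ghassami et al. (2023) imply $\mathrm H(1)$ and $\mathrm Q(1)$, respectively. Condition $\mathrm H(1)$ holds, for instance, if $W$ is a non-negative baseline outcome with the same mean as $Y^{(a)}$ given $(U,X)$. A non-negative $q$ expresses the law of $U$ in arm $1-a$ as a mixture of its laws in the $Z$-strata of arm $a$.

We use two models, both subject to Assumptions 1–3. In $\mathcal M(\Lambda_h,\Lambda_q)$, both $\mathrm H(\Lambda_h)$ and $\mathrm Q(\Lambda_q)$ hold at almost every $x$. In $\mathcal M_\cup$, at least one of $\mathrm H(1)$ and $\mathrm Q(1)$ holds at almost every $x$. Which one holds is unknown and may depend on $x$.

### 2.1 Doubly Robust Bounds

Let $\pi(x)=p(x\mid A=1-a)$ and $\tau(x)=\pi(x)\,\mathbb E[Y^{(a)}\mid A=1-a,x]$, so that $\theta=\int\tau(x)\,dx$. Let $T_x=(f,g,k)$ denote the three observed functions at a fixed $x$. For finite signed measures $H$ on $\mathcal W$ and $Q$ on $\mathcal Z$, write
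$$fH=\int f(\cdot,w)H(dw),\quad Qf=\int f(z,\cdot)Q(dz),\quad gH=\int g\,dH,\quad Qk=\int k\,dQ.$$
Replacing the observed outcome bridge equation by an inequality gives two linear programs:
$$v_\le(T)=\max\{gH:H\ge0,\ fH\le k\},\qquad v_\ge(T)=\min\{gH:H\ge0,\ fH\ge k\}.$$
Both are always feasible. Substituting $H(dw)=t\,\nu(dw)/g(w)$, with $\nu$ a probability measure, and optimizing over $t$ gives
$$\frac1{v_\le}=\min_\nu\max_z\int\frac{f(z,w)}{k(z)g(w)}\nu(dw),\qquad \frac1{v_\ge}=\max_\nu\min_z\int\frac{f(z,w)}{k(z)g(w)}\nu(dw).\tag{1}$$
These are the values of the two zero-sum games with payoff $f/(kg)$ in which one player chooses $z$ and the other chooses $w$. Let $v_-$ be the smaller and $v_+$ the larger of $v_\le$ and $v_\ge$. Put $V_\pm=\int v_\pm(T_x)\,dx$.

**Theorem 1.** *Under Assumptions 1–3, the following hold for almost every $x$.*

*(a) Under $\mathrm Q(1)$, $v_\le\le\tau\le v_\ge$. Under $\mathrm H(1)$, $v_\ge\le\tau\le v_\le$. Hence $V_-\le\theta\le V_+$ on $\mathcal M_\cup$, and $V_-=\theta=V_+$ on $\mathcal M(1,1)$.*

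*(b) With $r(w)=p(w\mid 1-a,x)/p(w\mid a,x)$,*
$$\min_z\mathbb E[Y\mid z,a,x]\le v_\le/\pi\le\mathbb E[Y\mid a,x]\max_w r(w),$$
$$\mathbb E[Y\mid a,x]\min_w r(w)\le v_\ge/\pi\le\max_z\mathbb E[Y\mid z,a,x].$$

*(c) If $f$, $g$ and $k$ each change pointwise by a factor of at most $\gamma$, then $v_\le$ and $v_\ge$ change by a factor of at most $\gamma^3$.*

**Remark 1.** By part (b), $[V_-,V_+]\cap[0,1]$ lies within the bounds of Theorem 1 of Ghassami et al. (2023) if $\mathrm H(1)$ holds throughout. It lies within those of their Theorem 2 if $\mathrm Q(1)$ holds throughout. The analyst need not know which is true. The order of the values is also informative: $v_\le>v_\ge$ refutes $\mathrm Q(1)$, and $v_\le<v_\ge$ refutes $\mathrm H(1)$.

Part (c) involves no measure of proxy strength. The next example shows how signs can achieve this.

**Example 1.** Omit $X$, let $Y$ be binary, and put $e(t)=\cos2\pi t$. Let $U\in\{-1,1\}$ be uniform in arm $a$, with $p(u\mid 1-a)=(1+\lambda_Au)/2$. For small non-zero coefficients, set
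$$p(z\mid a,u)=1+\lambda_Zu\,e(z),\qquad p(w,y^{(a)}\mid A,z,u)=\tfrac12\{1+\lambda_Wu\,e(w)+\lambda_Yu(2y^{(a)}-1)\}.$$
Then $f=1+\lambda_Z\lambda_We(z)e(w)$, $g=1+\lambda_A\lambda_We(w)$, and $2k=1+\lambda_Z\lambda_Ye(z)$. Moreover,
$$2\theta-1=\frac{(\lambda_A\lambda_W)(\lambda_Z\lambda_Y)}{\lambda_Z\lambda_W}.$$
This ratio of observed coefficients is unstable when its denominator is small. The bridges $h=\frac12+(\lambda_Y/\lambda_W)e$ and $q=1+2(\lambda_A/\lambda_Z)e$ are non-negative exactly when each factor of the numerator is at most half the denominator in absolute value. Under this constraint the ratio is Lipschitz.

### 2.2 Sharp Bounds

For $\eta\ge1$, write $F\asymp_\eta G$ if $G/\eta\le F\le\eta G$ everywhere. Define
$$S_\eta(T)=\{gH:H\ge0,\ fH\asymp_\eta k\}\ \cup\ \{Qk:Q\ge0,\ Qf\asymp_\eta g\},$$
$$\theta_-=\int\min S_1(T_x)\,dx,\qquad \theta_+=\int\min\{\max S_1(T_x),\pi(x)\}\,dx.$$

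**Theorem 2.** *On $\mathcal M_\cup$ we have $V_-\le\theta_-\le\theta\le\theta_+\le V_+$. Suppose also that $Y$ is binary and that $p(z,w,y,x\mid A=a)$ is continuous and positive. Then every point of $[\theta_-,\theta_+]$ is the value of $\theta$ under some law in $\mathcal M_\cup$ with the same observed distribution.*

Sharpness is relative to $\mathcal M_\cup$, which restricts $Z$ only in arm $a$.

## 3 Partial Identification Using Invalid Proxies

We now allow the treatment to affect $W$, allow $Z$ to affect the outcome, and allow the proxies to be dependent given the confounders.

**Assumption 4.** The law of $W$ given $(A,Z,U,X)$ is within a factor $\Gamma_W$ of its law given $(A=a,U,X)$. In addition, $\mathbb E[Y\mid A=a,Z,U,X]\asymp_{\Gamma_Z}\mu(U,X)$.

**Corollary 1.** *Suppose that Assumptions 1, 3 and 4 hold, and that $\mathrm H(1)$ or $\mathrm Q(1)$ holds at almost every $x$. Then, with $\Gamma=\Gamma_W^2\Gamma_Z$,*
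$$V_-/\Gamma\le\theta\le\Gamma V_+.$$

The correction depends only on the size of the violations, and not on the strength of the proxies.

## 4 Estimation and Inference

We observe $n$ independent copies of $(A,Y,Z,W,X)$. We call a closed random interval *honest* on a model if it covers $\theta$ with probability at least $1-\alpha$ under every law in the model.

### 4.1 Confidence Intervals

Let $\hat T=(\hat f,\hat g,\hat k)$ consist of positive continuous estimates. Choose $\gamma\ge1$ so that the event
$$E_n=\{\hat f\asymp_\gamma f,\ \hat g\asymp_\gamma g,\ \hat k\asymp_\gamma k\}$$
has probability at least $1-\alpha$. Put $\hat S_x=S_{\gamma^2}(\hat T_x)$ and $\hat\pi(x)=\int\hat g(w,x)\,dw$. Define
$$C_n=\Big[\gamma^{-1}\!\int\min\hat S_x\,dx,\ \ \gamma\!\int\min\{\max\hat S_x,\hat\pi(x)\}\,dx\Big],$$
where both integrands are zero if $\hat S_x$ is empty. Each $x$ requires four linear programs, which are finite-dimensional when the proxies are categorical.

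**Theorem 3.** *For every law in $\mathcal M_\cup$, the following hold on $E_n$.*

*(a) $C_n\supseteq[\theta_-,\theta_+]$.*

*(b) $C_n\subseteq[\gamma^{-6}V_-,\gamma^6V_+]$. In particular, on $\mathcal M(1,1)$ the length of $C_n$ is at most $\gamma^6-\gamma^{-6}$.*

*(c) $C_n\subseteq[\theta_--\omega(\gamma),\theta_++\omega(\gamma)]$, where the function $\omega$ depends only on the observed law and $\omega(\gamma)\to0$ as $\gamma\downarrow1$.*

Suppose that $\mathcal Z,\mathcal W,\mathcal X$ are finite, with a known positive lower bound on $f$, $g$, $k$ and the treatment probabilities. Then Hoeffding's inequality gives $\gamma=1+O(n^{-1/2})$.

For the rest of the paper, $\mathcal Z,\mathcal W,\mathcal X$ are unit cubes of dimensions $d_Z\ge1$, $d_W\ge1$ and $d_X\ge0$. Let $d=d_Z+d_W+d_X$. Fix $s>0$, $L>1$ and $0<c<1/2$. The Hölder norm of a function is the largest supremum norm of its derivatives of order at most $\lceil s\rceil-1$, plus the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of its derivatives of that top order.

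Let $\mathcal P$ be the set of laws for which $c<p(A=1)<1-c$ and the functions $f,g,k$ exceed $c$ and have Hölder norm less than $L$. This class restricts only the observed distribution. Put
$$\varepsilon_n=(\log n/n)^{s/(2s+d)}.$$
Standard estimators give $\gamma=1+O(\varepsilon_n)$ and $P(E_n)\ge1-\alpha/n$ uniformly on $\mathcal P$ (Lemma 2 in the Appendix). With this choice, $C_n$ is honest on $\mathcal M_\cup\cap\mathcal P$ for every $n\ge2$, and its endpoints converge in probability to $\theta_-$ and $\theta_+$. After intersection with $[0,1]$, its expected length is $O(\varepsilon_n)$ uniformly on $\mathcal M(1,1)\cap\mathcal P$.

### 4.2 The Minimax Rate

We say that $Z$ is *complete* if $\mathbb E[v(U,X)\mid Z,A=a,X]=0$ implies $v(U,X)=0$ almost surely, and likewise for $W$. Let $\mathcal M_0$ consist of the laws satisfying Assumptions 1–3 in which $U$ is finitely valued, both proxies are complete, and both bridge equations have exact bounded solutions of any sign.

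**Theorem 4.** *There are positive constants $C_1,C_2,n_0$, depending only on $s,L,c$ and the dimensions, such that for all $n\ge n_0$ and all $\Lambda_h,\Lambda_q\in[1,\infty)$,*
$$C_1\min\{1,\Lambda_h\Lambda_q\varepsilon_n\}\ \le\ \inf_{\hat\theta}\ \sup_{\mathcal M(\Lambda_h,\Lambda_q)\cap\mathcal P}\mathbb E|\hat\theta-\theta|\ \le\ C_2\min\{1,\Lambda_h\Lambda_q\varepsilon_n\}.$$

*(a) One estimator, which does not depend on $\Lambda_h$ or $\Lambda_q$, attains the upper bound.*

*(b) The lower bound still holds if the supremum is further restricted to laws in $\mathcal M_0$ with binary $Y$ and at most $4d_X+4$ values of $U$.*

*(c) For $\alpha\le1/4$, the same lower bound holds for the worst-case expected length of any interval that is honest on the laws in (b).*

The estimator in (a) is defined as follows. Take $\hat T$ and $\eta_n=O(\varepsilon_n)$ from Lemma 2, and let $\|H\|$ denote total variation. At each $x$, find the least $B\ge0$ for which some signed measure satisfies
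$$\|H\|\le B,\qquad \|\hat fH-\hat k\|_\infty\le\eta_n(1+B).\tag{2}$$
Let $\hat\tau(x)$ be the largest value of $\hat gH$ among these measures. Then $\hat\theta$ is $\int\hat\tau\,dx$ truncated to $[0,1]$.

**Remark 2.** Taking $\Lambda_h=\Lambda_q=1$ shows that $C_n$ has optimal order of length on $\mathcal M(1,1)\cap\mathcal P$. Its validity on the larger model $\mathcal M_\cup$ therefore costs at most a constant factor.

**Remark 3.** The rate $\varepsilon_n$ is the minimax rate for estimating an entire $d$-dimensional density in supremum norm (Giné and Nickl, 2016). Although $\theta$ is an average over covariates, averaging does not save even the logarithmic factor. Root-$n$ results therefore need restrictions beyond those used here.

**Remark 4.** Fix one of $\Lambda_h,\Lambda_q$ at one and let the other grow. The effect remains point identified, but the minimax risk is bounded away from zero once the other reaches $1/\varepsilon_n$. Thus neither sign restriction can be dropped, and no honest interval converges to $[\theta_-,\theta_+]$ uniformly on $\mathcal M_\cup\cap\mathcal P$.

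### 4.3 Inference Without Sign Restrictions

The point estimator adapts to unknown $\Lambda_h$ and $\Lambda_q$. Honest intervals cannot do so.

**Theorem 5.** *Let $P\in\mathcal P$ be an observed law with binary $Y$ and a positive, infinitely differentiable density. For every $n$, an interval that is honest on $\mathcal M_0\cap\mathcal P$ contains $[0,1]$ with $P$-probability at least $1-2\alpha$.*

The argument is of the type used by Canay et al. (2013), Smucler et al. (2025), and Graham and Rotnitzky (2026). This version imposes smoothness, a finite confounder and completeness together, so it can be compared directly with Theorem 3. Those assumptions leave inference uninformative, whereas a single sign restriction makes it asymptotically sharp.

## 5 Conclusion

For bounded outcomes and positive continuous densities on compact supports, non-negative bridge functions turn the proximal causal effect into a stable functional of the observed law. Under known Hölder smoothness, one sign restriction gives honest intervals that converge to the bounds of Theorem 2, and two give a uniform rate. With continuous proxies, allowing negative values multiplies the minimax risk by $\Lambda_h\Lambda_q$, up to constants, until it is of order one.

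The sign restrictions concern a hidden variable, so data can refute them but cannot confirm them. Our intervals require a valid density band, their constants may be conservative, and we have not studied their numerical performance. Rates for unbounded proxies, and for categorical proxies with continuous covariates, are not settled here.

# Appendix

## Proofs

On a compact metric space, a total variation ball of measures is compact and metrizable in the weak topology. All our constraints are closed under weak convergence in such a ball and uniform convergence of $T$. Since $f$, $g$ and $k$ are bounded away from zero, each of our programs can be restricted to such a ball. Its optimum is therefore attained whenever it is feasible. The optimal value is semicontinuous in the inputs, and hence measurable.

**Lemma 1.** *Under Assumptions 1–3, the following hold for almost every $x$. Under $\mathrm H(\Lambda)$ there is a measure $H$ with*
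$$fH=k,\qquad gH=\tau,\qquad \|H\|\le\Lambda\frac{\int k\,dz}{\min_w\int f\,dz}.$$
*Under $\mathrm Q(\Lambda)$ there is a measure $Q$ with*
$$Qf=g,\qquad Qk=\tau,\qquad \|Q\|\le\Lambda\frac{\int g\,dw}{\min_z\int f\,dw}.$$
*When $\Lambda=1$, the measure is non-negative.*

**Proof.** Assumption 1 gives $\tau=\pi\,\mathbb E[\mu(U,x)\mid 1-a,x]$.

Suppose that $\mathrm H(\Lambda)$ holds. Then
$$\iint|h_j|f\,dz\,dw\le\Lambda\,p(x\mid a)\,\mathbb E[h_j\mid a,x]\longrightarrow\Lambda\int k\,dz.$$
A subsequence of $h_j(w)\,dw$ thus converges weakly to a measure $H$ with the stated norm bound. Put $e_j(U)=\mathbb E[h_j\mid a,U,x]-\mu(U,x)$. By Assumption 2,
$$\mathbb E[h_j-Y\mid Z,a,x]=\mathbb E[e_j\mid Z,a,x],\qquad \mathbb E[h_j\mid 1-a,x]-\tau/\pi=\mathbb E[e_j\mid 1-a,x].$$
Since $e_j\to0$ in $L^1$ in both arms, $\int fh_j\,dw\to k$ in $L^1(dz)$ and $\int gh_j\,dw\to\tau$. Hence $gH=\tau$ and $fH=k$ almost everywhere. By continuity, $fH=k$ everywhere.

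Suppose that $\mathrm Q(\Lambda)$ holds, and put $\tilde q_j=q_j\pi/p(x\mid a)$. Then
$$\iint|\tilde q_j|f\,dz\,dw\le\Lambda\pi\,\mathbb E[q_j\mid a,x]\longrightarrow\Lambda\int g\,dw.$$
Let $Q$ be a weak subsequential limit of $\tilde q_j(z)\,dz$. For bounded $\varphi$, Assumption 2 gives
$$\mathbb E[q_j\varphi(W)\mid a,x]\to\mathbb E\big[\rho\,\mathbb E[\varphi(W)\mid U,x]\,\big|\,a,x\big]=\mathbb E[\varphi(W)\mid 1-a,x],$$
and similarly $\mathbb E[q_jY\mid a,x]\to\tau/\pi$. Multiplying by $\pi$ gives $\int(Qf)\varphi\,dw=\int g\varphi\,dw$ and $Qk=\tau$. By continuity, $Qf=g$.

Finally, weak limits preserve non-negativity. ∎

**Proof of Theorem 1.** For non-negative $H$ and $Q$, we claim that
$$fH\asymp_\eta k\ \Rightarrow\ v_\ge/\eta\le gH\le\eta v_\le,\qquad Qf\asymp_\eta g\ \Rightarrow\ v_\le/\eta\le Qk\le\eta v_\ge.\tag{3}$$
The first implication holds because $H/\eta$ is feasible for $v_\le$ and $\eta H$ is feasible for $v_\ge$. For the second, let $H_\le$ and $H_\ge$ solve the two programs. Then
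$$v_\le/\eta\le QfH_\le\le Qk\le QfH_\ge\le\eta v_\ge.$$
Part (a) follows from Lemma 1 and (3) with $\eta=1$.

For (b), the measure $H(dw)=t\,dw$ has $fH=t\,p(z,x\mid a)$ and $gH=t\pi$. Taking $t$ to be the minimum or maximum of $\mathbb E[Y\mid z,a,x]$ gives the two inequalities involving $z$. Next, for any $H\ge0$,
$$gH=\pi\int r(w)\,p(w\mid a,x)H(dw),\qquad \int p(w\mid a,x)H(dw)=\frac{\int fH\,dz}{p(x\mid a)}.$$
The last expression is at most $\mathbb E[Y\mid a,x]$ if $fH\le k$, and at least $\mathbb E[Y\mid a,x]$ if $fH\ge k$. This gives the other two inequalities.

Part (c) follows from (1), because the payoff changes by a factor of at most $\gamma^3$. ∎

**Proof of Theorem 2.** Lemma 1 gives $\tau(x)\in S_1(T_x)$, and $\tau\le\pi$ because $Y\le1$. Together with (3), this proves the inequalities.

We turn to sharpness. If $Qf=g$ has a non-negative solution, then $gH=QfH=Qk$ for every solution of $fH=k$. In that case $S_1=\{Qk:Q\ge0,\ Qf=g\}$. Otherwise $S_1=\{gH:H\ge0,\ fH=k\}$. In both cases $S_1$ is a compact interval.

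Every point of $[\theta_-,\theta_+]$ thus equals $\int t(x)\,dx$, where $t$ is a fixed convex combination of the two integrands defining $\theta_\pm$. We have $t(x)\in S_1(T_x)$ and $t(x)\le\pi(x)$. A Borel set with compact sections has a Borel selector (Kechris, 1995, Theorem 18.18). We may therefore choose a measure $Q_x$, or in the second case $H_x$, that attains $t(x)$ and is measurable in $x$.

Write $f_y=p(z,w,y,x\mid a)$. Keep the observed law of $(A,X)$ and the observed law in arm $a$. We complete the law at each $x$.

*Case 1: $Qf=g$ and $Qk=t$.* Put $U=(W,Y^{(a)})$. In arm $1-a$, give $(W,Y^{(a)})$ the conditional density $(Qf_y)(w)/\pi$. Then $W$ has its observed density $g/\pi$, and $Y^{(a)}$ has mean $t/\pi$. The required independences hold because $W$ and $Y^{(a)}$ are functions of $U$, and positivity holds because $f_y>0$.

Choose non-negative $q_j$ such that $q_j\,dz$ converges weakly to $Q\,p(x\mid a)/\pi$. Then
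$$\mathbb E[q_j\mid a,U=(w,y),x]=\frac{\int q_jf_y\,dz}{\int f_y\,dz}$$
converges boundedly to $\rho$. So $\mathrm Q(1)$ holds.

*Case 2: $fH=k$ and $gH=t$.* Let $\lambda(w,y)$ be the product of $g(w)/\pi$ and the Bernoulli$(t/\pi)$ mass function. Choose $\epsilon>0$ with $\epsilon\lambda\le f_y/2$ everywhere. Let $U$ take values in $\mathcal Z\cup\{*\}$.

In arm $1-a$, put $U=*$ and draw $(W,Y^{(a)})$ from $\lambda$. In arm $a$, split $f_y$ as $\epsilon\lambda+(f_y-\epsilon\lambda)$. Put $U=*$ on the first component and $U=Z$ on the second. Then $(W,Y^{(a)})\perp(A,Z)\mid U,X$, and positivity holds.

Integrating $p(w\mid U=*,x)$ against $H$ gives $t/\pi=\mu(*,x)$. The corresponding identity for $U=z$ follows from
$$\int(f-\epsilon g/\pi)\,dH=k-\epsilon t/\pi=\int\{f_1-\epsilon\lambda(w,1)\}\,dw.$$
Approximating $H$ weakly by non-negative densities and using bounded convergence gives $\mathrm H(1)$.

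In both cases, finish by drawing $(Z,Y)$ in arm $1-a$ from its observed law given $(W,X,A=1-a)$. The resulting law lies in $\mathcal M_\cup$, reproduces the observed distribution, and has $\tau=t$. ∎

**Proof of Corollary 1.** The mass bounds in Lemma 1 did not use Assumption 2, so the non-negative weak limits $H$ or $Q$ still exist.

Under $\mathrm H(1)$, put $\mu_j(U)=\mathbb E[h_j\mid a,U,x]$. Assumption 4 gives $\mathbb E[h_j\mid A,Z,x]\asymp_{\Gamma_W}\mathbb E[\mu_j\mid A,Z,x]$ and $\mathbb E[\mu\mid a,Z,x]\asymp_{\Gamma_Z}\mathbb E[Y\mid a,Z,x]$. Passing to the limit yields $fH\asymp_{\Gamma_W\Gamma_Z}k$ and $gH\asymp_{\Gamma_W}\tau$.

Under $\mathrm Q(1)$, take a bounded $\varphi\ge0$ and put $\bar\varphi(U)=\mathbb E[\varphi(W)\mid a,U,x]$. Then
$$\mathbb E[q_j\varphi\mid a,x]\asymp_{\Gamma_W}\mathbb E[q_j\bar\varphi\mid a,x]\longrightarrow\mathbb E[\bar\varphi\mid 1-a,x]\asymp_{\Gamma_W}\mathbb E[\varphi\mid 1-a,x].$$
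Also $\mathbb E[q_jY\mid a,x]\asymp_{\Gamma_Z}\mathbb E[q_j\mu\mid a,x]\to\tau/\pi$. Hence $Qf\asymp_{\Gamma_W^2}g$ and $Qk\asymp_{\Gamma_Z}\tau$.

In either case, (3) gives $v_-/\Gamma\le\tau\le\Gamma v_+$. Integrate over $x$. ∎

**Proof of Theorem 3.** Work on $E_n$. If $H\ge0$ and $fH\asymp_\eta k$, then $\hat fH\asymp_{\eta\gamma^2}\hat k$ and $\hat gH\asymp_\gamma gH$. The analogous statement holds for $Q$, and both hold with $T$ and $\hat T$ exchanged.

Every element of $S_1(T_x)$ is therefore within a factor $\gamma$ of an element of $\hat S_x$. Since $\hat\pi\asymp_\gamma\pi$, this proves (a). Likewise, every element of $\hat S_x$ is within a factor $\gamma$ of an element of $S_{\gamma^4}(T_x)$. Thus
$$C_n\subseteq\Big[\gamma^{-2}\!\int\min S_{\gamma^4}(T_x)\,dx,\ \ \gamma^2\!\int\min\{\max S_{\gamma^4}(T_x),\pi(x)\}\,dx\Big].\tag{4}$$
Applying (3) proves (b).

As $\eta\downarrow1$, the two compact sets of measures defining $S_\eta(T_x)$ decrease to those defining $S_1(T_x)$. Hence the minimum and maximum of $S_\eta(T_x)$ converge to those of $S_1(T_x)$. Both integrands in (4) are at most $\pi(x)$, so dominated convergence proves (c). ∎

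**Lemma 2.** *There are continuous estimates $\hat f,\hat g,\hat k$ with values in $[c,L]$ and a constant $C=C(s,d,L,c,\alpha)$ with the following property. For every law in $\mathcal P$ and every $n\ge2$, with probability at least $1-\alpha/n$, all three errors are at most $\eta_n=C\varepsilon_n$ in supremum norm. On this event, $E_n$ holds with $\gamma=1+\eta_n/c$.*

**Proof.** Partition each domain into cubes with side $b$ of order $(\log n/n)^{1/(2s+d)}$. On each cube, project the empirical measure of the relevant arm onto polynomials of degree at most $\lceil s\rceil-1$, weighting by $Y$ in the case of $k$. The bias is $O(b^s)$.

Outside an exponentially small event, each arm has at least $cn/2$ observations. Bernstein's inequality and a union bound over the $O(b^{-d})$ coefficients then bound the stochastic error by $O(\{\log n/(nb^d)\}^{1/2})$ with the required probability. Both terms are $O(\varepsilon_n)$.

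Averaging over neighborhoods of radius $\varepsilon_n^{1/\min(s,1)}$ makes the estimates continuous and adds $O(\varepsilon_n)$. Truncation to $[c,L]$ does not increase the error, and it covers small $n$ once $C$ is enlarged. ∎

**Proof of Theorem 4, upper bound.** Apply Lemma 2 with $\alpha=1/4$ and work on its event. Lemma 1 provides measures with $\|H\|\le B_h=\Lambda_hL/c$ and $\|Q\|\le B_q=\Lambda_qL/c$. The measure $H$ satisfies (2) with $B=B_h$. The selected measure $\hat H$ therefore satisfies
$$\|\hat H\|\le B_h,\qquad \|f\hat H-k\|_\infty\le2\eta_n(1+B_h).$$
Using $g=Qf$ and $\tau=Qk$,
$$|\hat\tau-\tau|=|(\hat g-g)\hat H+Q(f\hat H-k)|\le\eta_nB_h+2\eta_n(1+B_h)B_q.$$
Integrate over $x$. The complementary event contributes at most $1/n$ to the risk, and the loss never exceeds one. ∎

**Proof of Theorem 4, lower bound.** The models increase with $\Lambda_h$ and $\Lambda_q$. By decreasing them if necessary, we may assume $\Lambda_h\Lambda_q\varepsilon_n\le1$. No constant or $o(1)$ term below depends on $\Lambda_h$ or $\Lambda_q$. For a small constant $\kappa>0$, put
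$$J=4d_X+1,\quad b^{-1}=\big\lceil(n/\log n)^{1/(2s+d)}\big\rceil,\quad K=\Big\lfloor\frac1{4Jb}\Big\rfloor,\quad \delta=\kappa b^s,$$
$$\beta_h=\frac{\Lambda_h}{2J+2},\qquad \beta_q=\frac{\Lambda_q}{2J+2},\qquad \lambda=\frac1{2\Lambda_q\sqrt{J+2}}.$$
Note that $\delta\Lambda_h\Lambda_q\le\kappa$.

*Step 1: bumps and a matrix.* Fix a smooth function with compact support in the open unit cube of dimension $d_Z$. Choose it to be bounded by one in absolute value, to have integral zero, and to equal one on an open set. Let $\phi_*$ be a rescaled copy in $[0,1/2]^{d_Z}$. Let $\phi_0,\dots,\phi_{JK}$ be rescaled copies in non-overlapping cubes of side $b$ inside $\{z_1\ge1/2\}$. Define $\psi_*,\psi_0,\dots,\psi_{JK}$ on $\mathcal W$ in the same way.

Partition $\mathcal X$ into $N=b^{-d_X}$ cells of side $b$. Fix a non-zero smooth $\chi$ with values in $[0,1/2]$ and compact support in the open unit cube. Let $\chi_\ell$ be its rescaled copy in cell $\ell$. If $d_X=0$, take $N=1$ and $\chi=1/2$.

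A *configuration* assigns to each cell a set $I_\ell\subseteq\{1,\dots,JK\}$ with $|I_\ell|\le J$. For $x$ in cell $\ell$, write $\sigma=\chi_\ell(x)$. Put $I=I_\ell$ if $\sigma>0$ and $I=\emptyset$ otherwise, and let $m=|I|$.

Let $M$ be the symmetric matrix indexed by $\{*,0\}\cup I$ whose non-zero entries are given by
$$M_{**}=M_{*0}=1,\qquad M_{0i}=-\sigma,\qquad M_{ii}=\sigma(1-\sigma)\quad(i\in I).$$
Define
$$\xi=\frac{(\sigma m,\ 1-\sigma,\ 1,\dots,1)^\top}{\sigma m+1-\sigma}.$$
Direct multiplication gives
$$M\xi=(1,0,\dots,0)^\top,\qquad \xi\ge0,\qquad \textstyle\sum_i\xi_i\le J+1.\tag{5}$$
The matrix is nonsingular. Indeed, if $My=0$, the rows in $I$ give $y_i=y_0/(1-\sigma)$, and row $0$ gives $y_*=\sigma my_0/(1-\sigma)$. Row $*$ then forces $y_0=0$.

Let $\Phi(z)$ and $\Psi(w)$ be the vectors of bumps indexed by $\{*,0\}\cup I$. Both have Euclidean norm at most one.

*Step 2: the causal law.* Let $X$ be uniform and let $A$ be an independent fair coin. Given $x$, let $U$ range over the $m+3$ vertices of a regular simplex in $\mathbb R^{m+2}$. Scale the simplex so that the uniform law on its vertices has mean zero and identity covariance. Then $|u|=\sqrt{m+2}$. After relabeling the vertices, $U$ takes at most $J+3=4d_X+4$ values. Set
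$$p(u\mid a,x)=\frac1{m+3},\qquad p(u\mid 1-a,x)=\frac{1+\lambda\beta_qu^\top\xi}{m+3},\qquad p(z\mid a,u,x)=1+\lambda u^\top\Phi(z).$$
Given $(A,Z,U=u,X=x)$, let $(W,Y^{(a)})$ have density
$$\frac12\Big[1+\frac\delta\lambda\,u^\top M\{\Psi(w)+(2y-1)\beta_h\xi\}\Big],\qquad y\in\{0,1\}.$$
In arm $1-a$, let $Z$ be uniform given $(U,X)$. Let $Y^{(1-a)}$ be an independent fair coin.

The choice of $\lambda$ makes the densities of $U$ and $Z$ positive. The perturbation in the last density is $O(\delta\Lambda_h\Lambda_q)=O(\kappa)$, so it too is positive for small $\kappa$. Assumptions 1 and 2 hold by construction.

Averaging over $u$ and using (5) gives the observed law:
$$p(z,w,y\mid a,x)=\tfrac12\{1+\delta\,\Phi^\top M\Psi+(2y-1)\delta\beta_h\phi_*\},\qquad p(z,w,y\mid 1-a,x)=\tfrac12\{1+\delta\beta_q\psi_*\},\tag{6}$$
where
$$\Phi^\top M\Psi=\phi_*\psi_*+\phi_*\psi_0+\phi_0\psi_*+\sum_{i\in I_\ell}\big\{\chi_\ell(1-\chi_\ell)\phi_i\psi_i-\chi_\ell\phi_0\psi_i-\chi_\ell\phi_i\psi_0\big\}.\tag{7}$$
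Thus $f=1+\delta\Phi^\top M\Psi$, $g=1+\delta\beta_q\psi_*$, and $2k=1+\delta\beta_h\phi_*$.

The function (7) is smooth, with derivatives of order $j$ bounded by $O(b^{-j})$. The bumps $\phi_*$ and $\psi_*$ do not depend on $n$. Hence $f-1$, $g-1$ and $k-1/2$ have Hölder norm $O(\kappa)$, and the law belongs to $\mathcal P$ for small $\kappa$. The same averaging gives
$$\tau(x)=\frac12\big(1+\delta\beta_h\beta_q\,\xi^\top M\xi\big)=\frac12+\frac{\delta\beta_h\beta_q}2\cdot\frac{\sigma m}{\sigma m+1-\sigma}.\tag{8}$$

*Step 3: bridges and completeness.* Let $\nu_i$ be a bounded probability density supported where $\psi_i=1$. Let $\nu$ be one supported where all the bumps vanish. With sums over $\{*,0\}\cup I$, put $t=\beta_h\sum_i\xi_i\le\Lambda_h/2$ and
$$2h=\beta_h\sum_i\xi_i\nu_i+(1-t)\nu.$$
Then $\int2h\,dw=1$ and $\int2h\Psi\,dw=\beta_h\xi$. Consequently,
$$\mathbb E[h\mid a,u,x]=\tfrac12\{1+(\delta/\lambda)\beta_hu^\top M\xi\}=\mu(u,x).$$
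By (6), $W$ is uniform given $(A=a,X)$. Therefore
$$\frac{\mathbb E[|h|\mid a,x]}{\mathbb E[h\mid a,x]}=t+|1-t|=\max\{1,2t-1\}\le\Lambda_h.$$
Define $q$ by the formula for $2h$, with $\beta_q$ and the bumps $\phi_i$ in place of $\beta_h$ and $\psi_i$. Then $\mathbb E[q\mid a,u,x]=1+\lambda\beta_qu^\top\xi=\rho(u,x)$, and its ratio is at most $\Lambda_q$. The law thus lies in $\mathcal M(\Lambda_h,\Lambda_q)$ and has exact bounded bridges.

For completeness of $Z$, suppose that $\sum_uv(u)\{1+\lambda u^\top\Phi(z)\}=0$ for almost every $z$. The constant function and the entries of $\Phi$ are linearly independent, so $\sum_uv(u)=0$ and $\sum_uv(u)u=0$. Affine independence of the vertices gives $v=0$. The same argument applies to $W$ because $M$ is nonsingular. So the law lies in $\mathcal M_0$.

*Step 4: two priors with separated effects.* Divide $\{1,\dots,JK\}$ into $J$ groups of size $K$. Independently in each cell, choose a set of groups. Under the prior $\Pi_0$ the choice is uniform among sets of even size, and under $\Pi_1$ it is uniform among sets of odd size. Form $I_\ell$ by drawing one index uniformly from each chosen group.

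On $\{\chi>0\}$ put $R=(1-\chi)/\chi$. By (8),
$$\theta=\frac12+\frac{\delta\beta_h\beta_q}{2N}\sum_{\ell=1}^NF(|I_\ell|),\qquad F(m)=\int_{\{\chi>0\}}\Big(1-\frac R{m+R}\Big)dx.$$
Since $1/(m+R)=\int_0^1t^{m+R-1}dt$,
$$\mathbb E_{\Pi_1}F-\mathbb E_{\Pi_0}F=2^{1-J}\sum_{m=0}^J(-1)^{m+1}\binom JmF(m)=2^{1-J}\int_{\{\chi>0\}}R\int_0^1t^{R-1}(1-t)^J\,dt\,dx.$$
Call this positive constant $3\Delta$.

If $d_X\ge1$, then $N\to\infty$, and the average over cells concentrates by Chebyshev's inequality. If $d_X=0$, then $J=1$ and the average is deterministic. In both cases there is a number $\theta_0$ such that
$$\Pi_0(\theta\le\theta_0)\to1,\qquad \Pi_1(\theta\ge\theta_0+D)\to1,\qquad D=\delta\beta_h\beta_q\Delta/2.\tag{9}$$
The gap $D$ is at least a constant multiple of $\Lambda_h\Lambda_q\varepsilon_n$.

*Step 5: the priors cannot be distinguished.* Let $p_0$ be the observed density when every $I_\ell$ is empty. For small $\kappa$, $p_0\ge1/8$. By (6) and (7), a configuration has density $p_0+\sum_\ell\sum_{i\in I_\ell}G_{\ell i}$. Here $G_{\ell i}$ vanishes in arm $1-a$ and equals $\delta/4$ times the summand of (7) in arm $a$.

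The functions $G_{\ell i}$ have disjoint supports and integral zero. Each is bounded by $\delta/8$ and has support of measure at most $6b^d$. Thus $\int G_{\ell i}^2/p_0\le\delta^2b^d$.

Suppose first that the sample size is Poisson with mean $2n$. The likelihood ratio of a configuration with respect to $p_0$ is
$$\prod_\ell\prod_{i\in I_\ell}\mathcal L_{\ell i},\qquad \mathcal L_{\ell i}=\prod_{O\text{ in the sample}}\Big(1+\frac{G_{\ell i}(O)}{p_0(O)}\Big).$$
Under $p_0$, the variables $\mathcal L_{\ell i}$ are independent with mean one. If $4\kappa^2<1/(2s+d)$ and $n$ is large, then
$$\mathbb E\mathcal L_{\ell i}^2=\exp\Big(2n\int G_{\ell i}^2/p_0\Big)\le n^{2\kappa^2}\le K^{1/2}.$$
The average $\bar{\mathcal L}_{\ell j}$ over group $j$ therefore satisfies $\mathbb E|1-\bar{\mathcal L}_{\ell j}|\le K^{-1/4}$.

Summing over even or odd sets of groups shows that the two mixture likelihood ratios in cell $\ell$ are
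$$\prod_{j=1}^J\frac{1+\bar{\mathcal L}_{\ell j}}2\ \pm\ \prod_{j=1}^J\frac{1-\bar{\mathcal L}_{\ell j}}2.$$
By independence, the total variation distance between the mixtures in one cell is at most $K^{-J/4}$. Both mixtures are products over cells, so their total distance is at most
$$NK^{-J/4}=O(b^{1/4})\longrightarrow0.$$
The Poisson sample contains at least $n$ observations with probability tending to one. Hence the distance between the two mixtures for $n$ observations also tends to zero.

*Step 6: conclusion.* For any estimator, the test $\{\hat\theta>\theta_0+D/2\}$ has error probabilities summing to at least $1-o(1)$. By (9), under one of the priors $|\hat\theta-\theta|\ge D/2$ with probability at least $1/2-o(1)$. This proves the lower bound and part (b).

Now take an interval with coverage at least $3/4$. Under the mixture for $\Pi_0$, its lower endpoint is at most $\theta_0$ with probability at least $3/4-o(1)$. By (9) and Step 5, under the same mixture its upper endpoint is at least $\theta_0+D$ with probability at least $3/4-o(1)$. Its expected length is therefore at least $(1/2-o(1))D$, which proves (c). ∎

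**Proof of Theorem 5.** Fix $t\in\{0,1\}$. We construct laws in $\mathcal M_0\cap\mathcal P$ whose observed distributions converge to $P$ and for which $\theta\to t$.

The tensor-product Bernstein polynomials of a smooth function on a cube converge to it uniformly, together with each derivative (Veretennikov and Veretennikova, 2016). Apply this in $(z,w,x)$ to the density of $P$, with degree $N$, and normalize. The result has the form
$$p_N(b,y,z,w,x)=\sum_j\beta_j(z)\,c_{b,j}(y,w,x),\qquad b,y\in\{0,1\}.$$
Here the $\beta_j$ are products of beta densities and the $c_{b,j}$ are positive polynomials. All have degree at most $N$ in each coordinate.

Let $U=(B,J)$ range over the pairs $(b,j)$. Assign to its values distinct shifted Legendre polynomials $e_u$ of degree greater than $N$, with $|e_u|\le1$. For small $\eta>0$, generate the variables as follows.

1. Draw $(U,Y^*,W,X)$ from the density $c_u(y,w,x)+\eta e_u(w_1)$.
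2. Given these variables, set $A=B$ with probability $1-\eta$, and $A=1-B$ otherwise.
3. Given all of the above, draw $Z$ from the density $(1-\eta)\beta_J(z)+\eta\{1+e_U(z_1)\}$.
4. Put $Y^{(B)}=Y^*$ and $Y^{(1-B)}=t$.

Assumptions 1–3 hold. By orthogonality, both $\mathbb E[e_{u'}(W_1)\mid a,u,x]$ and $\mathbb E[e_{u'}(Z_1)\mid a,u,x]$ vanish for $u'\ne u$ and are bounded away from zero for $u'=u$. Every bounded function of $(U,X)$ is therefore the conditional mean of a bounded function of $(W,X)$, and also of $(Z,X)$. This gives both bridges, since $\mu$ and $\rho$ are bounded. Testing a function $v(U,X)$ against $e_u(W_1)$ or $e_u(Z_1)$ gives both completeness conditions. The law thus belongs to $\mathcal M_0$.

As $\eta\to0$, we have $\theta\to t$, and the observed density converges to $p_N$ with all derivatives. The inequalities defining $\mathcal P$ are strict. Letting $N\to\infty$ and $\eta\to0$ sufficiently fast gives the required sequence.

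For fixed $n$, the laws of the sample converge in total variation. Taking $t=0$, honesty implies that for every $\epsilon>0$ the lower endpoint is at most $\epsilon$ with $P$-probability at least $1-\alpha$. Letting $\epsilon\downarrow0$, it is at most zero with at least that probability. Taking $t=1$ shows in the same way that the upper endpoint is at least one with probability at least $1-\alpha$. A union bound completes the proof. ∎
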